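# Averaged over Coverage Rates, Conformal Prediction Is Unconstrained Prediction with One Less Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction gives each small area a coverage guarantee that holds for every distribution. We determine what this guarantee costs when volume is averaged over the coverage rates $1/(n+1),\dots,n/(n+1)$ and randomization is allowed. Prediction from $n$ observations with coverage guaranteed under exchangeability is equivalent to prediction from $n-1$ observations with no coverage requirement, the latter judged by the area under its miscoverage–volume curve. Every procedure of either kind is matched or improved by one of the other kind, simultaneously for all distributions with densities.

In particular, under any exchangeable working model with a density, Bayes-optimal conformal regions have exactly the average expected volume of highest predictive density regions based on one less observation. Any $K$ conformal methods can also be merged, with no loss of coverage, into one whose average volume is within the optimal factor $K$ of the smallest for almost every sample. Finally, for $J$ areas with a common fixed sample size and $\beta$-Hölder densities on $[0,1]^d$, no working model is needed. At each coverage rate, a procedure with exact area-level coverage approaches the best common working model at the minimax rate $J^{-\beta/(2\beta+d)}$.

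*Keywords*: Complete class; Empirical Bayes; Exchangeability; Frequentist coverage; Prediction region; Tournament.

## 1 Introduction

Small area surveys observe a few units in each of many subpopulations. A prediction region for one area can be made smaller by using data from the others, but a region derived from a model may undercover in areas that the model describes poorly. Bersson and Hoff (2024) address this with "frequentist and Bayes" (FAB) conformal prediction. Their region has its stated coverage in every area, whatever the distribution there. By a theorem of Hoff (2023), it also minimizes expected volume among such regions when a working model is correct.

This leaves two questions. How much precision does the coverage guarantee itself cost? And can the optimal precision be reached without a correct working model?

An example suggests the answer to the first. Let $Y_1,\dots,Y_n$ be a sample from $N(\theta,\sigma^2)$, with $\theta\sim N(\mu,\tau^2\sigma^2)$ and $\sigma$ known. The width of the Bayesian prediction interval, averaged over the error rate $\alpha\in(0,1)$, is

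$$
\sigma\sqrt{8/\pi}\,\Big(1+\frac{1}{\tau^{-2}+n}\Big)^{1/2}. \tag{1}
$$

The FAB conformal interval has exact coverage at the error rates $k/(n+1)$, $k=1,\dots,n$, and Bersson and Hoff evaluate its expected width by simulation. Averaged over these $n$ error rates, that expected width turns out to be (1) with $n-1$ in place of $n$. We will see that this depends neither on normality nor on having a prior.

Most work on optimal conformal prediction identifies the best conformity measure for a given distribution or prior (Vovk et al., 2016; Hoff, 2023; Tibshirani et al., 2026). For grouped data, Dunn et al. (2023), Ashouritaklimi et al. (2026) and Shen et al. (2026) study shrinkage scores, the last two with protection against a wrong prior mean. Yang and Kuchibhotla (2025) select among conformal methods using a further data split or an approximate coverage guarantee. These results do not describe the set of all volumes that distribution-free methods can achieve with a small sample.

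In this article we describe that set. Our main result, Theorem 1, is an exact finite-sample equivalence between two decision problems:

- report, from $n$ observations, a distribution-free region at each error rate $k/(n+1)$, and pay the average volume;
- report, from $n-1$ observations, a region of each volume $v>0$, and pay the miscoverage integrated over $v$.

The second problem has no coverage constraint, so any Bayesian, plug-in or machine learning predictor may be used. We obtain the exact Bayes risk of FAB prediction, averaged over rates, for every working model (Theorem 2). We also obtain a way to compete with the best of several methods sample by sample (Theorem 3). The averaging matters: Theorem 4 characterizes the volumes achievable at a single rate and shows that they behave differently. Theorem 5 answers the second question at every single rate, for smooth densities on a cube.

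Our construction compares pairs of observations after deleting both. This tournament appears in the analysis of the jackknife+ (Barber et al., 2021; see also Vovk, 2015, and Bhattacharyya et al., 2026), where the error rate can be about twice its nominal value. We obtain exact coverage by sorting the tournament, using a property of quicksort due to Ailon and Mohri (2008). The inequalities that describe achievable volumes are relatives of Landau's (1953) conditions on tournament scores and of the graph orientation argument of Haussler et al. (1994). To our knowledge, the equivalence and its consequences are new.

Section 2 presents the equivalence and its consequences for one area. Section 3 gives closed-form comparisons under a normal working model. Section 4 treats many areas without a working model, and Section 5 discusses limitations. The proofs are in the appendices.

## 2 Conformal Prediction as an Unconstrained Problem

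### 2.1 Review of Conformal Prediction

Responses lie in a space $\mathcal Y$ with a $\sigma$-finite volume measure $\lambda$, such as Lebesgue or counting measure. Let $n\ge1$ and $N=n+1$. We write $y\in\mathcal Y^n$ for the sample, $y'$ for a candidate, and $z=(y,y')$. The subscripts $-i$ and $-ij$ denote deletion of coordinates.

Every procedure may also depend on indirect information $X$, such as the samples from other areas. We suppress $X$ from the notation, as explained in Appendix A.

A possibly randomized prediction region is described by the probability $a(y,y')$ that it contains $y'$. We take $a$ symmetric in $y$, since symmetrizing changes neither coverage nor expected volume under exchangeability. The volume of the region, averaged over any randomization, is $\int a(y,y')\,dy'$.

**Definition 1** (valid family). For $k\in\{1,\dots,n\}$, a region $a_k$ is *$k$-valid* if

$$
\sum_{i=1}^{N}a_k(z_{-i},z_i)\ge N-k\qquad\text{for all } z, \tag{2}
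$$

and *exact* if equality holds. A *valid family* consists of a $k$-valid region for each $k$. If these have volumes $w_1,\dots,w_n$, the family's *mean volume* is $\bar w=n^{-1}\sum_k w_k$.

Conditioning on the unordered values in $z$ shows that (2) is equivalent to coverage of at least $1-k/N$ under every exchangeable distribution. All conformal regions satisfy it (Vovk et al., 2005). The mean volume is a version of the sum of $p$-values criterion of Vovk et al. (2016).

Our lower bounds use (2) only almost everywhere. By completeness of the order statistics, they therefore also apply to regions whose coverage, given $X$, is exactly $1-k/N$ for all i.i.d. samples from densities. This is the class considered by Hoff (2023).

### 2.2 Equivalence with Unconstrained Prediction

Now let $t\in\mathcal Y^{n-1}$ be a sample with one less observation, and index regions by volume instead of coverage.

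**Definition 2** (unconstrained rule). An *unconstrained rule* is a function $b(t,y',v)\in[0,1]$, symmetric in $t$ and nondecreasing in $v>0$, such that $\int b(t,y',v)\,dy'\le v$. Its *loss* and its *leave-one-out loss* are

$$
\ell(t,y')=\int_0^\infty\{1-b(t,y',v)\}\,dv,\qquad 
\bar\ell(y)=\frac1n\sum_{i=1}^n\ell(y_{-i},y_i). \tag{3}
$$

Thus $b(t,\cdot,v)$ is a region of volume at most $v$, and $\ell(t,y')$ is the expected value of $v$ at which $y'$ enters. The risk $E\,\ell(Y_{-n},Y_n)$ is the area under the curve of miscoverage against volume. This criterion is used in anomaly ranking (Clémençon and Thomas, 2018). For counting measure it is essentially the expected number of guesses of Massey (1994).

Any real-valued score $s(t,y')$, symmetric in $t$, defines a rule: admit points in decreasing order of score, breaking ties at random. Its loss is

$$
\ell_s(t,y')=\lambda\{u:s(t,u)>s(t,y')\}+\tfrac12\lambda\{u:s(t,u)=s(t,y')\}. \tag{4}
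$$

Suppose the data are i.i.d. from a density and ties have volume zero. An oracle who knew the density could threshold $s(t,\cdot)$ to obtain coverage exactly $1-\alpha$ given $t$. The risk of $s$ is the expected volume of that oracle's region, averaged over $\alpha\in(0,1)$.

We convert a rule into a conformal procedure as follows. For a candidate $y'$, form $z=(y,y')$ and carry out three steps.

1. For each pair $\{i,j\}$, apply the rule to $t=z_{-ij}$. Draw independently the volumes at which $z_i$ and $z_j$ enter, and say that $i$ *beats* $j$ if $z_i$ enters first. For a score, simply let the larger of $s(t,z_i)$ and $s(t,z_j)$ win. Settle ties by a fair coin.
2. Rank the $N$ indices by quicksort. Choose a pivot uniformly at random, place the indices that beat it above it and the rest below it, and repeat within both groups.
3. Let $c_i$ be the number of indices ranked below $i$. Include $y'$ in the $k$th region if $c_N\ge k$.

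The same random numbers are used for all candidates and all $k$, so the regions are nested. We call them the *tournament family* of the rule. The comparisons in step 1 may contain cycles, but the cycles do not affect expected ranks.

**Lemma 1** (Ailon and Mohri, 2008). *In any tournament, the expected value of $c_i$ under quicksort is the number of indices that $i$ beats.*

**Lemma 2.** *The tournament family of any rule is exact, and $\bar w(y)\le\bar\ell(y)$ for every $y$. For a score, $\bar w(y)=\bar\ell_s(y)$ for every $y$.*

The converse also holds, so nothing is lost by restricting attention to this construction. For a symmetric set $E\subset\mathcal Y^n$, write $E_t=\{y':(t,y')\in E\}$.

**Theorem 1.** *For a symmetric function $w:\mathcal Y^n\to[0,\infty]$, the following are equivalent.*

1. *Some valid family has $\bar w\le w$ almost everywhere.*
2. *Some unconstrained rule has $\bar\ell\le w$ almost everywhere.*
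3. *For every symmetric set $E$,*
$$
\int_E w(y)\,dy\ \ge\ \frac12\int\lambda(E_t)^2\,dt. \tag{5}
$$

*When these hold, the family in statement 1 can be taken to be a tournament family, and hence exact and nested.*

No sampling distribution appears in Theorem 1. Taking expectations therefore gives a statement about all distributions at once.

**Corollary 1.** *Consider any model for $(X,Y_1,\dots,Y_n)$ whose members have densities symmetric in the $Y_i$. For each valid family there is a rule with $E\,\ell(Y_{-n},Y_n)\le E\,\bar w(Y)$ throughout the model. For each rule there is an exact family satisfying the reverse inequality throughout the model. The two problems thus have the same Bayes risks, the same minimax risks and regrets, and the same admissible risk functions.*

### 2.3 Bayes-Optimal Prediction under an Arbitrary Working Model

Let $m$ be a symmetric probability density on $\mathcal Y^n$, such as the marginal density of the sample under a hierarchical working model. Let $R_k^*(m)$ be the smallest value of $\int m\,w_k$ among $k$-valid regions.

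Let $H_{n-1}(\alpha)$ be the expected volume of the smallest, possibly randomized, region that contains $Y_n$ with conditional probability $1-\alpha$ given $Y_1,\dots,Y_{n-1}$. This is the highest predictive density region based on $n-1$ observations. It carries no frequentist guarantee.

**Theorem 2.** *Let $m$ be any symmetric probability density.*

*(a) The tournament family of the score $s(t,y')=m(t,y')$ attains $R_k^*(m)$ for every $k$.*

*(b) With both sides possibly infinite,*
$$
\frac1n\sum_{k=1}^nR_k^*(m)=\int_0^1H_{n-1}(\alpha)\,d\alpha. \tag{6}
$$

*(c) Suppose the value $G(m)$ of (6) is finite. For any score $s$, the expected volumes $R_k(s)$ of its tournament family satisfy*
$$
\sum_{k=1}^n\{R_k(s)-R_k^*(m)\}=n\,\{E\,\ell_s(Y_{-n},Y_n)-G(m)\}, \tag{7}
$$
*and every term on the left is nonnegative.*

Part (a) is Hoff's theorem in another form. If the working model gives $z$ the density $m_N(z)>0$, the FAB conformity score of $z_i$ is $m_N(z)/m(z_{-i})$. Its numerator does not depend on $i$, so it ranks the points as the tournament does. The family in (a) is therefore the FAB conformal family, with ties broken at random.

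Part (b) gives the price of the coverage guarantee. Part (c) has content at each single rate: a predictor whose unconstrained risk is within $\varepsilon$ of optimal yields regions within $n\varepsilon$ of optimal for every $k$. The predictor need not be stable, calibrated or derived from a joint distribution.

### 2.4 Combining Methods, and Single Coverage Rates

An analyst may have several working models as well as a direct method. Reporting whichever gives the smallest regions generally destroys coverage. Unconstrained rules, in contrast, can be combined by dividing the volume among them, as in Levin's (1973) universal search. Theorem 1 carries this operation over to conformal prediction.

**Theorem 3.** *Let countably many valid families have mean volumes $\bar w^{(r)}$, and let $\pi_r>0$ with $\sum_r\pi_r\le1$. There is an exact family with*
$$
\bar w(y)\le\inf_r\ \bar w^{(r)}(y)/\pi_r\qquad\text{for almost every } y.
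$$
*If the given families are tournament families of scores, the bound holds for every $y$. For $K$ families with equal weights, the factor $K$ cannot be reduced in general, for any $n$.*

For a single rate the achievable volumes have a different description. Write $N_E(z)=\#\{i:z_{-i}\in E\}$.

**Theorem 4.** *(a) A symmetric function $w\ge0$ is almost everywhere at least the volume of some $k$-valid region if and only if*
$$
N\int_Ew(y)\,dy\ \ge\ \int\{N_E(z)-k\}_+\,dz\qquad\text{for every symmetric } E. \tag{8}
$$

*(b) Given $1$-valid regions with volumes $w^{(r)}$ and weights as in Theorem 3, some exact $1$-valid region has volume at most $(N/2)\inf_r w^{(r)}/\pi_r$ almost everywhere.*

*(c) Let $\mathcal Y=[0,1]$ with Lebesgue measure, and let $2\le k\le n$. There are two $k$-valid regions, with volumes $w'$ and $w''$, such that no $k$-valid region has volume at most $C\min(w',w'')$ almost everywhere for any finite $C$.*

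Part (b) concerns the coverage rate $n/(n+1)$, where a Bonferroni correction would make each nonrandomized conformal region the whole space. Part (c) shows that Theorem 3 has no analogue at any other single rate.

## 3 Comparisons under a Normal Working Model

Under the normal working model of Bersson and Hoff (2024), the predictive density given $t$ decreases with the distance from

$$
\tilde\theta(t)=\frac{\mu/\tau^2+\sum_i t_i}{1/\tau^2+n-1}.
$$

For $n\ge2$, the distance to average (DTA) method is the tournament family obtained by using the sample mean of $t$ instead. Lemma 2 gives

$$
\bar w^{\rm fab}(y)=\frac2n\sum_{i=1}^n|y_i-\tilde\theta(y_{-i})|,\qquad
\bar w^{\rm dta}(y)=\frac2n\sum_{i=1}^n|y_i-\bar y_{-i}|.
$$

The first formula can also be read from their closed form for the sub-regions of acceptance, whose midpoints are the values $\tilde\theta(y_{-i})$. That observation was the starting point of this article.

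Taking expectations given $\sigma$ yields (1) with $n-1$ in place of $n$. Table 1 shows the values for $\tau^2=1/2$.

| $n$ | DTA conformal | FAB conformal | Bayes, $n-1$ observations | Bayes, $n$ observations |
|---|---|---|---|---|
| 3 | 1.225 | 1.118 | 1.118 | 1.095 |
| 7 | 1.080 | 1.061 | 1.061 | 1.054 |
| 11 | 1.049 | 1.041 | 1.041 | 1.038 |

*Table 1: Expected widths in units of $\sigma\sqrt{8/\pi}$. Conformal widths are averaged over $\alpha=k/(n+1)$. Bayesian widths, with $\sigma$ known, are averaged over $\alpha\in(0,1)$.*

The FAB width grows without bound as the sample moves away from $\mu$. Theorem 3 gives an explicit exact family whose mean width is at most $2\min(\bar w^{\rm fab},\bar w^{\rm dta})$ for every sample.

## 4 Small Area Prediction without a Working Model

### 4.1 Information Sharing via the Marginal Density

Suppose that $J$ areas each supply $n$ independent observations from fixed, unknown densities $p_1,\dots,p_J$, independently across areas. A region used in all areas has average expected volume $\int\bar m\,w_k$, where

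$$
\bar m(y)=\frac1J\sum_{j=1}^J\prod_{i=1}^np_j(y_i).
$$

The best that FAB prediction can do with any common working model, even one chosen with knowledge of all the $p_j$, is therefore $R_k^*(\bar m)$. As in compound decision theory (Robbins, 1951), define the regret of regions $A_1,\dots,A_J$ by

$$
\mathrm{Reg}_k=\frac1J\sum_{j=1}^JE\,\lambda(A_j)-R_k^*(\bar m).
$$

The predictive density given $n$ observations involves the joint law of $n+1$ observations. Samples of size $n$ do not in general identify that law (Vandermeulen and Scott, 2015). By Theorem 2(a), however, the optimal regions depend only on $\bar m$, which can be estimated.

### 4.2 Estimation Procedure and Minimax Regret

Let $\mathcal Y=[0,1]^d$ with Lebesgue measure, and fix $\beta>0$ and $L>1$. Let $\mathcal F$ be the set of densities whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $\beta+1-\lceil\beta\rceil$ and constant $L$.

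For area $j$, the procedure has three steps.

1. Pool the $J-1$ sample vectors from the other areas with $J+1$ artificial vectors drawn uniformly from $\mathcal Y^n$.
2. From these $2J$ vectors, compute the symmetric estimate $\hat m_j$ of Lemma 5 in Appendix B.
3. Report the tournament family of the score $\hat m_j(t,y')$.

The artificial vectors mask the effect of leaving out area $j$. This device is borrowed from work on privacy (Balle et al., 2019).

**Theorem 5.** *Fix $n,d,\beta,L$. There are constants $0<c<C<\infty$ such that the following hold for each $k\in\{1,\dots,n\}$.*

*(a) The procedure has coverage exactly $1-k/(n+1)$ in every area, for all distributions on $\mathcal Y$. If $p_1,\dots,p_J\in\mathcal F$, then $\mathrm{Reg}_k\le CJ^{-\beta/(2\beta+d)}$.*

*(b) Suppose a procedure has coverage at least $1-k/(n+1)$ in every area whenever $p_1,\dots,p_J\in\mathcal F$. For large $J$, its maximum regret over such configurations is at least $cJ^{-\beta/(2\beta+d)}$.*

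Although $\bar m$ is a function of $nd$ variables, the rate is that of estimating one density in $d$ variables, with no logarithmic factor. Related reductions in dimension are known for mixtures with a fixed number of product components (Vandermeulen and Ledent, 2021). Here all $J$ components may differ.

Combining Theorems 2 and 5, the expected mean volume of the procedure, averaged over areas, is at most $G(\bar m)+CJ^{-\beta/(2\beta+d)}$. The quantity $G(\bar m)$ is the risk of a Bayesian who knows the unlabeled list of true densities, has no area-level coverage requirement, and sees $n-1$ observations from the area.

## 5 Discussion

On average over coverage rates, requiring distribution-free coverage is the same as giving up one observation from the area being predicted. Questions of optimality for conformal prediction under this criterion thereby become ordinary questions about prediction. For a score, the construction does not use $\lambda$. Lemma 2 therefore also covers regression, with $\lambda$ the product of the covariate distribution and Lebesgue measure.

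The equivalence compares an average over $n$ error rates with an integral over all error rates. It does not assert equality rate by rate, and it does not provide distribution-free regions at error rates below $1/(n+1)$. Tournament regions need not be intervals, and they are randomized when the comparisons contain ties or cycles. The converse in Theorem 1 does not cover procedures that are conservative under i.i.d. sampling but invalid under exchangeability, such as those of Vovk (2025).

Theorem 5 assumes equal sample sizes and known smoothness, and its constants depend on $n$. We make no claim that its estimator can be computed efficiently. In applications, (7) suggests training any convenient predictor of one observation from the other $n-1$ on the remaining areas, and reporting its tournament family.

## Appendix A: Notation and Preliminaries

All sets and functions are measurable, and $0\cdot\infty=0$. Integrals are taken with respect to products of $\lambda$. For $n=1$, the space of $t$ is a point of mass one.

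When indirect information is present, append its value $x$ to each of $t$, $y$ and $z$. Integrals over these vectors then include an integral over $x$ with respect to a $\sigma$-finite measure dominating its laws. Symmetry refers only to the responses, and (2) is required for each $x$. The proofs are unchanged.

For a rule $b$ and a uniform variable $U$, the *entry volume* of $y'$ is $V(t,y')=\inf\{v>0:b(t,y',v)>U\}$. Since $P\{V(t,y')\le v\}\le b(t,y',v')$ for all $v'>v$, we have

$$
E\,V(t,y')=\ell(t,y'),\qquad \int P\{V(t,y')\le v\}\,dy'\le v. \tag{9}
$$

For a score, fix $t$ and order the pairs $(y',U)$ by decreasing score and then by increasing $U$. Let $V(t,y')$ be the product measure of the pairs that come no later than $(y',U)$. The set $\{V\le v\}$ is a countable increasing union of such initial segments, so its measure is at most $v$. Hence $b(t,y',v)=P\{V(t,y')\le v\}$ is a rule, and its loss is (4).

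For symmetric $g$, and any region $a$ with volume $w$, relabeling coordinates gives

$$
N\int g\,w=\int\sum_{i=1}^Ng(z_{-i})\,a(z_{-i},z_i)\,dz, \tag{10}
$$

provided that $g\ge0$, or that $g$ is bounded and the underlying measures are finite.

**Lemma 3.** *Let $g$ be a symmetric real function on $\mathcal Y^n$. The $k$th tournament region of the score $g(t,y')$ accepts $N-k$ indices with the smallest values of $g(z_{-i})$. If $g\ge0$, it minimizes $\int g\,w$ among $k$-valid regions. If $g$ is bounded and the measures are finite, it minimizes $\int g\,w$ among exact $k$-valid regions.*

*Proof.* With $t=z_{-ij}$, we have $g(t,z_i)=g(z_{-j})$. Thus $i$ can beat $j$ only if $g(z_{-i})\le g(z_{-j})$. Quicksort places $i$ above $j$ only if $i$ beats $j$, or $i$ beats a pivot that beats $j$. In either case $g(z_{-i})\le g(z_{-j})$. The region therefore minimizes the integrand in (10) for each $z$. ∎

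**Lemma 4.** *Let $\mathcal H$ be a set of continuous affine functions on a nonempty compact convex set $\mathcal K$. Suppose every finite nonnegative combination of them is nonpositive somewhere on $\mathcal K$. Then all of them are nonpositive at a common point.*

*Proof.* For $F_1,\dots,F_r\in\mathcal H$, the image of $\mathcal K$ in $\mathbb R^r$ is compact and convex. If it missed $(-\infty,0]^r$, separation would give a nonnegative combination that is positive throughout $\mathcal K$. So the closed sets $\{F\le0\}$ have the finite intersection property, and compactness completes the proof. ∎

## Appendix B: Proofs

**Proof of Lemma 1.** We use induction on the number of indices. Write $i\to j$ if $i$ beats $j$, and let $d_i$ be the number of wins of $i$. Condition on the first pivot $j$. If $j=i$, then $c_i=d_i$.

If $i\to j$, then $i$ is ranked above $j$ and above the whole lower group. By induction, its expected rank within the upper group is its number of wins there. Hence

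$$E(c_i\mid j)-d_i=\#\{u:\ j\to u\to i\}.$$

If $j\to i$, then $i$ is in the lower group, and its wins against the upper group are lost. Hence

$$E(c_i\mid j)-d_i=-\#\{u:\ i\to u\to j\}.$$

In the sum over $j$, each cyclic triangle through $i$ is counted once with each sign. The sum is therefore zero. ∎

**Proof of Lemma 2.** The construction is equivariant in distribution under permutations of $z$, so $a_k(z_{-i},z_i)=P(c_i\ge k)$. The $c_i$ are a permutation of $0,\dots,n$. Exactly $N-k$ of them are at least $k$, which gives equality in (2).

By Lemma 1,

$$
\sum_{k=1}^na_k(y,y')=E\,c_N=\sum_{i=1}^nP(N\text{ beats }i).
$$

The comparison of $N$ with $i$ uses $t=y_{-i}$, which does not involve $y'$. Given the entry volume $V_i$ of $y_i$, index $N$ can win only if $V(y_{-i},y')\le V_i$. By (9),

$$
\int P(N\text{ beats }i)\,dy'\le E\,V_i=\ell(y_{-i},y_i).
$$

For a score, this integral equals $\ell_s(y_{-i},y_i)$ by (4). Summing over $i$ proves both claims. ∎

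**Proof of Theorem 1.** Lemma 2 shows that statement 2 implies statement 1, with a tournament family.

*Statement 1 implies statement 3.* By (2), the $N$ nonnegative numbers $1-a_k(z_{-i},z_i)$ sum to at most $k$. Taking $g=1_E$ in (10) gives

$$
N\int_Ew_k\ge\int\{N_E(z)-k\}_+\,dz. \tag{11}
$$

For integers $0\le r\le N$ we have $\sum_{k=1}^n(r-k)_+=\binom r2$. Therefore

$$
nN\int_E\bar w\ \ge\ \sum_{i<j}\int1_E(z_{-i})1_E(z_{-j})\,dz=\binom N2\int\lambda(E_t)^2\,dt.
$$

Since $\binom N2=nN/2$, this gives (5).

*Statement 3 implies statement 2.* Let $\mathcal K$ be the set of collections $(b_q)$ of elements of $L^\infty(dt\,dy')$, indexed by the positive rationals, such that

$$
0\le b_q\le b_{q'}\le1\quad(q<q'),\qquad \int b_q(t,y')\,dy'\le q\quad\text{for almost every }t.
$$

The last condition is equivalent to $\int_{S\times S'}b_q\le q\int_Sdt$ for all $S,S'$ of finite measure. Thus $\mathcal K$ is convex, and it is compact in the product of the weak* topologies.

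Every rule gives an element of $\mathcal K$. Conversely, given an element, choose versions, set them to zero on the null sets where a constraint fails, and put $b(t,y',v)=\inf_{q>v}b_q(t,y')$. This satisfies Definition 2, except possibly for symmetry in $t$. In both directions, the lower Riemann sums

$$
\ell_M=2^{-M}\sum_{j=1}^{4^M}\big(1-b_{j/2^M}\big)
$$

increase to the loss $\ell$ as $M\to\infty$.

For each integer $M\ge1$ and each symmetric $E$ of finite measure with $\int_Ew<\infty$, define

$$
F_{E,M}(b)=\int_E\{\ell_M(y_{-n},y_n)-w(y)\}\,dy.
$$

These functions are continuous and affine on $\mathcal K$. To apply Lemma 4, consider a finite combination $\sum_r\gamma_rF_{E_r,M_r}$ with $\gamma_r\ge0$. Put $g=\sum_r\gamma_r1_{E_r}$, and take the rule given by the score $g$. By (4), and then (5) applied to the sets $E^h=\{g>h\}$,

$$
\begin{aligned}
\iint g(t,y')\,\ell_g(t,y')\,dy'\,dt
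&=\frac12\iiint\min\{g(t,y'),g(t,u)\}\,du\,dy'\,dt\\
&=\int_0^\infty\frac12\int\lambda(E^h_t)^2\,dt\,dh\\
&\le\int_0^\infty\int_{E^h}w\,dy\,dh=\int g\,w.
\end{aligned}
$$

Since $\ell_M\le\ell_g$, the combination is nonpositive at this rule. Lemma 4 now gives $b\in\mathcal K$ with every $F_{E,M}(b)\le0$. By monotone convergence, $\int_E\ell(y_{-n},y_n)\,dy\le\int_Ew$ for all the sets $E$ considered.

Average $b$ over permutations of $t$. The result is a rule whose leave-one-out loss $\bar\ell$ is the symmetrization of $\ell(y_{-n},y_n)$. Hence $\int_E\bar\ell\le\int_Ew$ for the same sets $E$. If $\bar\ell>w$ on a set of positive measure, this inequality would fail on a symmetric subset of finite positive measure on which $w$ is bounded. ∎

**Proof of Corollary 1.** Under a symmetric density, $E\,\bar\ell(Y)=E\,\ell(Y_{-n},Y_n)$. Apply Theorem 1 with $w=\bar w$ for the first claim, and Lemma 2 for the second. Each set of risk functions thus dominates the other, which gives the remaining claims. ∎

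**Proof of Theorem 2.** Part (a) is Lemma 3 with $g=m$. By Lemma 2 and the symmetry of $m$, every score satisfies

$$
\frac1n\sum_{k=1}^nR_k(s)=E\,\ell_s(Y_{-n},Y_n). \tag{12}
$$

Take $s=m$ and condition on $Y_{-n}=t$. The regions of this rule are superlevel sets of the conditional density of $Y_n$, randomized on the boundary. They have volume exactly $v$ until their conditional probability $F_t(v)=P\{V(t,Y_n)\le v\mid t\}$ reaches one.

By the Neyman–Pearson lemma, the smallest volume with conditional probability $1-\alpha$ is $F_t^{-1}(1-\alpha)$. Its integral over $\alpha$ is $E\{V(t,Y_n)\mid t\}=E\{\ell_m(t,Y_n)\mid t\}$. Averaging over $t$ and using (a) and (12) proves (b).

Subtracting (6) from (12) proves (7). Each term is nonnegative by the definition of $R_k^*(m)$. ∎

**Proof of Theorem 3.** By Theorem 1, there are rules $b_r$ with $\bar\ell_r\le\bar w^{(r)}$ almost everywhere. For tournament families of scores, Lemma 2 gives such rules with equality everywhere. Put

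$$
b(t,y',v)=\sup_r b_r(t,y',\pi_rv).
$$

Its volume is at most $\sum_r\pi_rv\le v$, so it is a rule. Its loss is at most $\ell_r/\pi_r$ for every $r$. By Lemma 2, its tournament family satisfies the stated bound.

For sharpness, take $\mathcal Y=[0,1]$. For $r=1,\dots,K$, let $s_r(t,y')$ be the indicator that the fractional part of $y'+\sum_it_i$ lies in $[(r-1)/K,r/K)$. For every sample $y$, one index $r$ has $s_r(y_{-i},y_i)=1$ for all $i$. By (4) and Lemma 2, that family has $\bar w^{(r)}(y)=1/(2K)$. On the other hand, (5) with $E=[0,1]^n$ shows that every valid family has $\int\bar w\ge1/2$. ∎

**Proof of Theorem 4.** (a) Necessity is (11). For sufficiency, let $\mathcal K$ be the convex, weak* compact set of regions satisfying (2) almost everywhere. Choose sets $\mathcal Y_M\uparrow\mathcal Y$ of finite volume. For sets $E$ as in the proof of Theorem 1, put

$$
F_{E,M}(a)=\int_E\Big\{\int_{\mathcal Y_M}a(y,y')\,dy'-w(y)\Big\}\,dy.
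$$

Given $g=\sum_r\gamma_r1_{E_r}$ with $\gamma_r\ge0$, the region of Lemma 3 rejects $k$ indices with the largest values of $g(z_{-i})$. It therefore attains equality in (11) for every set $\{g>h\}$. Integrating (8) over $h$ gives $\int g\,w_k\le\int g\,w$.

Lemma 4 now yields $a\in\mathcal K$ with volume at most $w$ almost everywhere. Setting $a=1$ on the symmetric null set where (2) fails changes the volume only for a null set of samples.

(b) For $0\le r\le N$ we have $(r-1)_+\ge(2/N)\binom r2$. So (11) with $k=1$ gives

$$
N\int_Ew^{(r)}\ge n\int\lambda(E_t)^2\,dt.
$$

Thus $Nw^{(r)}/(2n)$ satisfies (5). By Theorems 1 and 3, some exact family has $\bar w\le\{N/(2n)\}\inf_rw^{(r)}/\pi_r$ almost everywhere. Its first region has $w_1\le n\bar w$.

(c) Partition $[0,1]$ into $N$ intervals of equal length. Let $E_j$ be the set of samples with one point in each interval except the $j$th. If $z$ has one point in every interval, then $N_{E_j}(z)=1$ for each $j$. For any other $z$, at most two of the vectors $z_{-i}$ lie in $\bigcup_jE_j$.

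Put $E'=E_1\cup\dots\cup E_k$ and $E''=E_{k+1}$. Since $k\ge2$, both $N_{E'}$ and $N_{E''}$ are at most $k$. The region that is empty for $y\in E'$ and equals $[0,1]$ otherwise is therefore $k$-valid, and likewise for $E''$.

The smaller of their two volumes vanishes on $E=E'\cup E''$. But $N_E=k+1$ on a set of positive measure, so by (11) every $k$-valid region has $\int_Ew_k>0$. ∎

The proof of Theorem 5 uses the following estimation bound. From here on, constants depend only on $n,d,\beta,L$.

**Lemma 5.** *Let $p_1,\dots,p_J\in\mathcal F$. Suppose we observe the unlabeled collection of $2J$ independent vectors consisting of one draw from each $p_j^{\otimes n}$ and $J$ uniform draws. There is a bounded symmetric estimate $\hat m$ with*
$$
E\|\hat m-\bar m\|_2^2\le CJ^{-2\beta/(2\beta+d)}.
$$

*Proof.* Let $\mathcal V_l$ be the space of functions that are polynomials of degree less than $\beta$ on each dyadic cube of side $2^{-l}$. Put $\mathcal W_0=\mathcal V_0$ and $\mathcal W_l=\mathcal V_l\ominus\mathcal V_{l-1}$. Then $\dim\mathcal W_l\le C2^{dl}$.

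By scaling, the orthogonal projections onto the $\mathcal V_l$ are uniformly bounded in the supremum norm. Taylor's theorem then shows that the component in $\mathcal W_l$ of any $p\in\mathcal F$ has supremum norm at most $C_02^{-\beta l}$.

For a multi-index $\mathbf l=(l_1,\dots,l_n)$, write $s=\sum_il_i$ and $u=s-\max_il_i$. Define

$$
\mathcal G_{\mathbf l}=\{g_1\otimes\dots\otimes g_n:\ g_i\in\mathcal W_{l_i},\ \|g_i\|_\infty\le1\},\qquad
\mathcal K_{\mathbf l}=C_0^n\,2^{-\beta s}\,\mathrm{conv}\,\mathcal G_{\mathbf l}.
$$

The component $\bar m_{\mathbf l}$ of $\bar m$ in $\bigotimes_i\mathcal W_{l_i}$ belongs to the compact convex set $\mathcal K_{\mathbf l}$.

Let $\tilde m$ be the signed measure that puts mass $1/J$ at each observed vector, minus Lebesgue measure. Its expectation has density $\bar m$. Put $\tilde m_{\mathbf l}=\sum_e\big(\int e\,d\tilde m\big)e$, summing over an orthonormal basis of $\bigotimes_i\mathcal W_{l_i}$. Let $\hat m_{\mathbf l}$ be the $L^2$ projection of $\tilde m_{\mathbf l}$ onto $\mathcal K_{\mathbf l}$.

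The series $\sum_{\mathbf l}\hat m_{\mathbf l}$ converges uniformly, and we define $\hat m$ to be its symmetrization. Symmetrizing does not increase the error, so it suffices to bound the sum of $e_{\mathbf l}=E\|\hat m_{\mathbf l}-\bar m_{\mathbf l}\|_2^2$.

We have three bounds. First, projection is a contraction and each coefficient has variance at most $2L^n/J$, so $e_{\mathbf l}\le C2^{ds}/J$. Second, the diameter of $\mathcal K_{\mathbf l}$ gives $e_{\mathbf l}\le C2^{-2\beta s}$. Third, the projection inequality gives

$$
\|\hat m_{\mathbf l}-\bar m_{\mathbf l}\|_2^2
\le\langle\tilde m_{\mathbf l}-\bar m_{\mathbf l},\,\hat m_{\mathbf l}-\bar m_{\mathbf l}\rangle
\le C2^{-\beta s}\sup_{g\in\mathcal G_{\mathbf l}}|\langle\tilde m_{\mathbf l}-\bar m_{\mathbf l},g\rangle|.
$$

The supremum-norm unit ball of $\mathcal W_{l_i}$ has a $1/(2n)$-net with at most $(1+4n)^{\dim\mathcal W_{l_i}}$ points. By multilinearity, the supremum above is at most twice the maximum over products of net points. The logarithm of the number of such products is at most $C2^{d(s-u)}$. Each inner product is a centered sum of $2J$ independent variables, each ranging over an interval of length at most $2/J$. Hoeffding's maximal inequality therefore yields

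$$
e_{\mathbf l}\le C\,2^{-\beta s}\,2^{d(s-u)/2}J^{-1/2}.
$$

Define $s_0$ by $2^{(2\beta+d)s_0}=J$, and put $\rho=J^{-2\beta/(2\beta+d)}$. The first two bounds together, and the third bound, give respectively

$$
e_{\mathbf l}\le C\rho\,2^{-\min(d,2\beta)|s-s_0|},\qquad
e_{\mathbf l}\le C\rho\,2^{(d/2-\beta)(s-s_0)-du/2}.
$$

Take their geometric mean with a small positive weight on the second. This gives $e_{\mathbf l}\le C\rho\,2^{-\eta(|s-s_0|+u)}$ for some $\eta>0$. At most $n(u+1)^{n-1}$ multi-indices share given values of $s$ and $u$. Summing over $s$ and $u$ gives $\sum_{\mathbf l}e_{\mathbf l}\le C\rho$. ∎

**Proof of Theorem 5.** (a) The score $\hat m_j$ is independent of the observations in area $j$, so Lemma 2 gives exact coverage. Write $w^g\in[0,1]$ for the volume of the $k$th tournament region of a symmetric function $g$.

The collection used to compute $\hat m_j$ differs from the collection in Lemma 5 only in that a uniform vector replaces a draw from $q=p_j^{\otimes n}$. Compare $J+1$ uniform vectors $U_i$ with a random ordering of $J$ uniform vectors and one draw from $q$. The likelihood ratio is $(J+1)^{-1}\sum_iq(U_i)$, whose variance is at most $L^n/(J+1)$.

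The laws of $\hat m_j$ and of the estimate $\hat m$ in Lemma 5 are therefore within $CJ^{-1/2}$ in total variation. Hence

$$
\frac1J\sum_jE\,\lambda(A_j)=\frac1J\sum_jE\int p_j^{\otimes n}\,w^{\hat m_j}
\le E\int\bar m\,w^{\hat m}+CJ^{-1/2}.
$$

By Lemma 3, $\int\hat m\,(w^{\hat m}-w^{\bar m})\le0$ and $\int\bar m\,w^{\bar m}=R_k^*(\bar m)$. It follows that

$$
\int\bar m\,w^{\hat m}-R_k^*(\bar m)\le\int(\bar m-\hat m)(w^{\hat m}-w^{\bar m})\le\|\hat m-\bar m\|_2.
$$

Lemma 5 completes the proof of (a).

(b) We use a standard hypercube of alternatives (Tsybakov, 2009). Let $\psi$ be a nonzero smooth function with compact support in $(0,1)^d$ and $|\psi|\le1$, odd about the center of the cube. Put $h=1/\lceil J^{1/(2\beta+d)}\rceil$ and $\delta=\varepsilon h^\beta$.

Divide $\mathcal Y$ into cubes of side $h$. For a sign vector $\omega$, let $f_\omega$ equal $\omega_r$ times a copy of $\psi$ with rescaled argument on the $r$th cube. For a sufficiently small fixed $\varepsilon$, every $p_\omega=1+\delta f_\omega$ belongs to $\mathcal F$. Give all areas the density $p_\omega$, and write $\alpha=k/N$.

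We first evaluate the benchmark. Uniformly in $z$,

$$
\bar m(z_{-i})=1+\delta\sum_{l=1}^Nf_\omega(z_l)-\delta f_\omega(z_i)+O(\delta^2).
$$

For uniform $U$, the variable $f_\omega(U)$ has the law of $\psi(U)$, which is nondegenerate with mean zero. By (10) and Lemma 3,

$$
R_k^*(\bar m)=1-\alpha-c_0\delta+O(\delta^2). \tag{13}
$$

Here $Nc_0$ is the expected sum of the largest $N-k$ among $N$ independent copies of $\psi(U)$. It is positive because $1\le N-k<N$.

Now fix an area $j$. Let $X$ be the data from the other areas, and let $w(X,y)\in[0,1]$ be the volume of $A_j$. Apply the coverage requirement to the configuration in which area $j$ is uniform and the others have density $p_\omega$. This gives $E_\omega\int w(X,y)\,dy\ge1-\alpha$. When area $j$ also has density $p_\omega$, it follows that

$$
E_\omega\lambda(A_j)\ge1-\alpha+\delta\sum_{i=1}^nE_\omega\int f_\omega(y_i)\,w(X,y)\,dy-C\delta^2.
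$$

Average over uniformly distributed $\omega$ and condition on $X$. The middle term is then at least $-n\delta\max_rE|E(\omega_r\mid X)|$.

The quantity $E|E(\omega_r\mid X)|$ is the total variation distance between the laws of $X$ given $\omega_r=1$ and given $\omega_r=-1$. Changing one sign changes the law of $X$ by a Kullback–Leibler divergence of at most $CJ\delta^2h^d\le C\varepsilon^2$. By convexity and Pinsker's inequality, the distance is at most $C\varepsilon$.

Combining this with (13), the regret averaged over $\omega$ is at least $(c_0-C\varepsilon)\delta-C\delta^2$. Choose $\varepsilon$ so that $C\varepsilon\le c_0/2$. For large $J$, some $\omega$ then has regret at least $c_0\delta/4\ge cJ^{-\beta/(2\beta+d)}$. ∎
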